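# On the Optimality of the Cardinal Design for Hardy Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A function analytic in a strip of width $2\beta$ is observed in white noise of variance $\sigma^2$, at freely chosen nodes of density at most one. The risk is the mean squared error, maximized over the point of estimation, the function, and the law of the noise. For a ball of the Hardy space $H^2$, the equidistant (cardinal) design is proved to be exactly minimax among all designs and all estimators, if $\sigma$ does not exceed an explicit threshold $\sigma_*$. Among all designs and all interpolants, it is exactly minimax at every noise level. The minimax risk is expressed by an elliptic integral. For a ball of $H^\infty$, optimality among all designs and estimators is proved for $\sigma^2\le c\sigma_*^2$, where $c$ is an absolute constant.

In the periodic space $H^2$, for all $n$ and $\beta$, the spectrum of the information matrix of any $n$-point design is shown to majorize that of the equidistant design. The latter is therefore universally optimal, and it alone maximizes the information gain, at every noise level.

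**Keywords:** cardinal design, exact optimal design, Hardy classes, minimax risk, interference effect, Jacobi elliptic functions, majorization, universal optimality.

**Mathematics Subject Classification:** primary 62K05, 62G08; secondary 30H10, 33E05, 41A05.

## 1. INTRODUCTION

Recovering a function from its noisy values involves two choices: where to observe it, and what to do with the data. On the real line, the customary answer to the first question is the equidistant, or *cardinal*, design. The question here is whether this answer is exactly right, for a fixed density of nodes and a fixed noise level.

Without noise, the question belongs to *Optimal Recovery*. For Hardy classes it reduces to an extremal problem for Blaschke products, which is solved by elliptic functions [14], [15]. In stochastic models, optimality of a design is usually established only asymptotically; see, e.g., [17]. The recent paper [4] finds exact designs for prediction of Markov processes observed without errors, and turns to numerical methods in the general case. The maximal *information gain* over $n$-point designs is known, for the standard classes of smooth kernels, up to constant factors [7].

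Levit [9], [10] opened a non-asymptotic route to nonparametric regression. He showed that the bias and the variance of the optimal cardinal interpolant of bounded analytic functions oscillate in opposite phases. Owing to this *interference*, once $\sigma$ exceeds a certain level, the maximal risk equals $\sigma^2$, the least value possible for an interpolant. Such interpolants are called *R-optimal*. The nodes in [10] are fixed in advance. This leaves open whether other nodes could bring the interference about at a lower noise level, and which design is best when the bias does contribute to the risk.

For the Hardy ball $H^2$ of radius $Q$, both questions are answered completely in Theorem 4.1. The critical level is $\sigma_*^2=\frac2\pi k\mathbf K'Q^2$, in the usual notation of elliptic functions. A design of density at most one with an R-optimal interpolant exists if and only if $\sigma\ge\sigma_*$, and then the cardinal design is such a design. For $\sigma\le\sigma_*$, the cardinal design is minimax among all designs and all estimators, and no other periodic design is. Theorem 4.2 proves the latter statement for the class of bounded functions used in [10], in the smaller range $\sigma^2\le c\sigma_*^2$. As in [10], only the first two moments of the noise are prescribed, and the risk is maximized over its law. If the noise is known to be Gaussian, these conclusions apply to linear estimators.

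The second result has no restriction on the noise level. In the periodic space $H^2$, the equidistant design is *universally optimal* in the sense of Kiefer [8]: for every number of nodes, it maximizes all concave orthogonally invariant functions of the information matrix simultaneously (Theorem 5.1). In particular, the maximal information gain is found exactly. For large noise, the leading design-dependent term of this criterion is a pair energy, of the kind minimized by equidistant points in [3]. Theorem 5.1 compares the entire spectrum.

Two cases remain open. For $H^2$ and $\sigma>\sigma_*$, if all estimators are allowed, the cardinal design is shown to be minimax only up to the factor $1+\sigma_*^2/\sigma^2$. Here $\sigma_*^2\sim16\beta e^{-2\pi\beta}Q^2$ as $\beta\to\infty$. For $H^\infty$, the best design for interpolation is not determined between $c\sigma_*^2$ and the level found in [10].

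The minimax theorems rest on a device which transplants an extremal function from the cardinal design to an arbitrary one (Section 4.2). It uses a simultaneous form of the polarization theorem of Hardin, Kendall, and Saff [6]. The proof of Theorem 5.1 borrows the ellipticity of the secular determinant from Pushnitski and Sobolev [16]. The required properties of the Jacobi functions are collected in Section 6.

## 2. DESIGNS AND RISKS

### 2.1. Regression with Free Nodes

A *design* is a non-empty locally finite family $\mathcal X=\{x_j\}\subset\mathbb R$, with repetitions allowed. It is *admissible* if both of its one-sided upper densities are at most one:

$$\limsup_{t\to\infty}\ t^{-1}\,\#\{j:\ 0\le\pm x_j\le t\}\le1 .\tag{2.1}$$

It is *periodic* if some non-zero translation leaves it invariant. The cardinal design is $\mathbb Z$. The data are

$$y_j=f(x_j)+e_j,\qquad \mathbf E\,e_j=0,\qquad \mathrm{Cov}(e_i,e_j)=\sigma^2\delta_{ij},\qquad\sigma>0.\tag{2.2}$$

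Let $H^2$ and $H^\infty$ be the Hardy spaces of functions analytic in the strip $S_\beta=\{|\mathrm{Im}\,w|<\beta\}$ and real on $\mathbb R$, with the norms

$$\|f\|_2^2=\frac1{8\beta}\int_{\partial S_\beta}|f(w)|^2\,|dw|,\qquad \|f\|_\infty=\sup_{S_\beta}|f| .$$

For $p\in\{2,\infty\}$, the risk of an estimator $\hat f$ is

$$\mathcal R_p(\mathcal X,\hat f)=\sup_{x\in\mathbb R}\ \sup_{\|f\|_p\le Q}\ \sup_{\mathbf e}\ \mathbf E\big(\hat f(x)-f(x)\big)^2,\tag{2.3}$$

where the last supremum is over all noise laws satisfying (2.2). For linear estimators this supremum is redundant.

**Definition 2.1** (cf. [10]). An estimator is an *interpolant* if $\hat f(x_j)=y_j$ for all $j$. Its risk is then at least $\sigma^2$. It is *R-optimal* if its risk equals $\sigma^2$.

**Problem 1.** Minimize (2.3) over all admissible designs and all estimators, or all interpolants.

Choose the modulus $k$ so that $\mathbf K'=4\beta\mathbf K$. The answer will be given in terms of

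$$E(\theta)=\frac{2\mathbf K'}\pi\,\mathrm{dn}\Big(\frac{\mathbf K'\theta}\pi,k'\Big),\qquad \sigma_*^2=Q^2\min_\theta E(\theta)=\frac2\pi k\mathbf K'Q^2,\tag{2.4}$$

$$R(\sigma)=\sigma^2+\frac{\sigma_*^4-\sigma^4}{2\pi}\int_0^{2\pi}\frac{d\theta}{\sigma^2+Q^2E(\theta)} .\tag{2.5}$$

### 2.2. A Change of Scale

Put $h=\pi/(4\beta)$, pass to the variable $z=hw$, and divide $f$ by $Q$. The strip becomes $\Sigma=\{|\mathrm{Im}\,z|<\pi/4\}$, the ball has radius one, and the noise variance is $s=\sigma^2/Q^2$. The cardinal design becomes $h\mathbb Z$, and the bound in (2.1) becomes $1/h$. Theorems 4.1 and 4.2 are stated in the original scale. All other statements, and all proofs, use the new one.

The reproducing kernel of $H^2$ is now $\operatorname{sech}(z-x)$. With $\mathcal F$ denoting the Fourier transform,

$$\varphi(\omega)=(\mathcal F\operatorname{sech})(\omega)=\pi\operatorname{sech}\frac{\pi\omega}2,\qquad \|f\|_2^2=\frac1{2\pi}\int\frac{|\mathcal Ff|^2}{\varphi}\,d\omega.\tag{2.6}$$

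The following notation is used throughout:

$$b=\frac{2\mathbf K}h=\frac{2\mathbf K'}\pi,\qquad a=kb,\qquad S(z)=\mathrm{sn}(bz,k),\qquad C(z)=S(z+h/2),\qquad t_j=(j+\tfrac12)h .$$

Thus $E$ has range $[a,b]$, and $\sigma\le\sigma_*$ means $s\le a$. The wider strip $\{|\mathrm{Im}\,z|\le\pi/3\}$ is denoted by $\Sigma'$.

### 2.3. The Periodic Model

Let $T=nh$. The Hardy space of $T$-periodic functions, with the norm integrated over one period, has the reproducing kernel

$$\kappa(x)=\sum_{m\in\mathbb Z}\operatorname{sech}(x+mT).$$

A *weighted $n$-point design* consists of nodes $x_1,\dots,x_n$ and weights $w_i\ge0$ with $\sum w_i=n$. The observation at $x_i$ has variance $s/w_i$. Apart from the factor $1/s$, the Fisher information operator has the same non-zero eigenvalues as the *information matrix*

$$M=\big[\sqrt{w_iw_j}\,\kappa(x_i-x_j)\big]_{i,j=1}^n .\tag{2.7}$$

Denote by $M^\circ$ the matrix of the equidistant design $x_j=jh$, $w_j=1$.

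**Problem 2.** Find a *universally optimal* design, that is, one which maximizes $\Psi(M)$ for every concave orthogonally invariant function $\Psi$.

### 2.4. A Two-Point Bound

Lower bounds will come from one-dimensional subfamilies, as in [5]. For linear estimators the next lemma is standard. The freedom in the noise law extends it to all estimators.

**Lemma 2.1.** *For every design, every estimator, every non-zero $f\in H^p$, and every $x\in\mathbb R$,*

$$\mathcal R_p(\mathcal X,\hat f)\ge\frac{s\,f^2(x)}{s\|f\|_p^2+\sum_jf^2(x_j)} .\tag{2.8}$$

*Proof.* One may assume that $\|f\|_p=1$ and that $\delta^2=\sum f^2(x_j)$ is positive and finite, the other cases being obvious. Let $\mathbf u=\{f(x_j)/\delta\}$ and $m=\delta/\sqrt{s+\delta^2}$. Let $\boldsymbol\zeta$ be a standard Gaussian white noise.

Under the hypothesis $\pm f$, take a random sign $\eta$ with mean $\pm m$, independent of $\boldsymbol\zeta$, and put

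$$\mathbf y=\sqrt{s+\delta^2}\,\eta\,\mathbf u+\sqrt s\,\big(\boldsymbol\zeta-\langle\boldsymbol\zeta,\mathbf u\rangle\mathbf u\big).$$

This vector has mean $\{\pm f(x_j)\}$ and covariance $sI$, so (2.2) holds. If both hypotheses have probability $1/2$, the posterior mean of $\pm f(x)$ given $(\eta,\boldsymbol\zeta)$ is $m\eta f(x)$. The Bayes risk is therefore at least $(1-m^2)f^2(x)$, which is (2.8). □

## 3. THE CARDINAL DESIGN

### 3.1. Risk Function and Interference

Let $G=[\operatorname{sech}(ih-jh)]_{i,j\in\mathbb Z}$ and $\mathbf k_x=\{\operatorname{sech}(x-jh)\}$. By (6.4), $G$ is the convolution operator with symbol $E$. Put $A=(s+G)^{-1}$. Its diagonal entries equal

$$A_0=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{s+E(\theta)} .$$

Over the unit ball of $H^2$, a linear estimator $\langle\mathbf l,\mathbf y\rangle$ of $f(x)$ has the maximal mean squared error (MSE)

$$1-2\langle\mathbf l,\mathbf k_x\rangle+\langle(s+G)\mathbf l,\mathbf l\rangle .\tag{3.1}$$

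It is minimized by the familiar *smoother* $\hat f_s(x)=\langle A\mathbf k_x,\mathbf y\rangle$; cf. [11]. Adding a multiple of the nearest residual turns the smoother into a continuous linear interpolant,

$$I_s\mathbf y(x)=\hat f_s(x)+\sqrt{1-S^2(x)}\,\big(y_j-\hat f_s(jh)\big),\qquad|x-jh|\le h/2.\tag{3.2}$$

In the new scale, (2.5) reads $r=s+(a^2-s^2)A_0$.

**Proposition 3.1.** *Let $s>0$. Over the unit ball of $H^2$, the maximal MSE at the point $x$ equals*

**(a)** $v(x)=s-s^2A_0+a^2A_0S^2(x)$ *for the smoother, so that $\max v=v(h/2)=r$;*

**(b)** $s+(r-s)S^2(x)$ *for the interpolant $I_s$.*

*Proof.* **(a)** The function $v(z)=1-\sum_{i,j}A_{ij}\operatorname{sech}(z-ih)\operatorname{sech}(z-jh)$ is elliptic, with periods $h$ and $i\pi$. Its only pole in a period cell is $i\pi/2$, with the leading term $A_0(z-i\pi/2)^{-2}$. By (6.2), $a^2A_0S^2$ has the same leading term. The difference has at most one simple pole per cell, so it is constant. Finally, $v(0)$ is a diagonal entry of $G-GAG=s-s^2A$.

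**(b)** Let $\mathbf 1_j$ be the $j$th unit vector. The residual in (3.2) is $\langle sA\mathbf 1_j,\mathbf y\rangle$. Adding a vector $\mathbf c$ to the minimizer of (3.1) increases (3.1) by $\langle(s+G)\mathbf c,\mathbf c\rangle$. Here the increase is $s^2A_0(1-S^2(x))$. □

At $s=a$ the interference is complete: the maximal MSE of $I_a$ does not depend on $x$.

### 3.2. The Extremal Element

To study the risk at a midpoint, place the midpoint at the origin and the nodes at $t_j$, $j\in\mathbb Z$.

**Definition 3.1.** A *profile* is an odd function $q$ with the following properties. It is analytic in $\Sigma'$ except for a simple pole at $0$ with residue $1$. It is $O(e^{-|\mathrm{Re}\,z|})$ at infinity. On $(0,\infty)$ it is positive and decreasing, with $q''>0$. The *kernel* of a profile is

$$L(z)=S(z)q(z)/b .$$

The kernel is even and analytic in $\Sigma'$, and $L(jh)=\delta_{j0}$. The kernel of [10] corresponds to $q=2/\sinh2z$. By (6.1) and (6.2),

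$$|L|\le|q|/b\ \text{ on }\mathbb R,\qquad L(t_j)=(-1)^jq(t_j)/b,\qquad a|L|=|q/C|\ \text{ on }\partial\Sigma.\tag{3.3}$$

**Proposition 3.2.** *Let $0<s\le a$. There is a profile such that the function*

$$f_0(z)=\operatorname{sech}z-\sum_jL(t_j)\operatorname{sech}(z-t_j)$$

*satisfies*

$$f_0(t_j)=sL(t_j),\qquad|f_0|=a|L|\ \text{ on }\partial\Sigma,\qquad f_0(0)=\|f_0\|_2^2+\frac1s\sum_jf_0^2(t_j)=r.\tag{3.4}$$

*Proof.* Choose $\alpha\in(0,h/2]$ such that $s=aS(\alpha)$, and put

$$\psi(z)=e^z\prod_{j\in\mathbb Z}\frac{\cosh(z-t_j-\alpha)\,\cosh t_j}{\cosh(z-t_j)\,\cosh(t_j+\alpha)},\qquad q(z)=\frac{\psi(z)+\psi(-z)}{\sinh2z}.$$

The factors tend to $1$ exponentially fast. Clearly, $\psi(0)=1$ and $\psi(z+i\pi)=-\psi(z)$.

1°. **The function $q$ is a profile.** One has

$$\frac{\psi'(z)}{\psi(z)}=1-\sum_j\int_{t_j}^{t_j+\alpha}\operatorname{sech}^2(z-u)\,du .$$

The intervals of integration are disjoint. Also, $\operatorname{sech}^2$ is unimodal, with integral $2$ and maximum $1$. Hence $|(\log\psi)'|\le1$ and $|(\log\psi)''|\le1$ on $\mathbb R$.

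Since $\psi'/\psi$ is $h$-periodic, $\psi(z+h)=e^{\gamma h}\psi(z)$ with $|\gamma|\le1$. Thus $q=O(e^{-|\mathrm{Re}\,z|})$ at infinity, both in $\Sigma'$ and on the lines $\mathrm{Re}\,z=mh$, $m\ne0$.

For $t>0$, each of the functions $g(t)=\psi(\pm t)/\sinh2t$ satisfies $(\log g)'<-1$ and $(\log g)''>-1$. Therefore $g'<0$ and $g''>0$, and the same holds for their sum $q$.

2°. **Partial fractions.** The function $J=q/C$ satisfies $J(z+i\pi)=-J(z)$. It is regular at $i\pi/2$, where the numerator of $q$ vanishes. It is also regular at $t_j+i\pi/2$, where $C$ has a pole. Its residues at $0$ and $t_j$ are $1$ and $-L(t_j)$. Consequently,

$$J(z)=\frac1{\sinh z}-\sum_j\frac{L(t_j)}{\sinh(z-t_j)} .$$

Indeed, the difference is entire, $2\pi i$-periodic, and tends to zero on the lines $\mathrm{Re}\,z=mh$ as $|m|\to\infty$.

It follows that $f_0(z)=iJ(z+i\pi/2)$. Since $J$ is real on $\mathbb R$ and $i\pi$-antiperiodic, $|f_0|=|J|$ on $\partial\Sigma$. By (3.3), this is the second relation in (3.4).

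3°. **Values at the nodes.** By (6.3), $\psi(z+i\pi/2)=i\psi(z)C(z-\alpha)/C(z)$. Together with (6.2), this gives

$$f_0(z)=k\,\frac{\psi(z)C(z-\alpha)-\psi(-z)C(z+\alpha)}{\sinh2z}.$$

Since $C(t_j\mp\alpha)=\pm(-1)^jS(\alpha)$, one gets $f_0(t_j)=kbS(\alpha)L(t_j)=sL(t_j)$.

These are the normal equations for (3.1) at a midpoint. Thus $\{L(t_j)\}$ is the minimizer, and the minimum is $f_0(0)$. By Proposition 3.1, $f_0(0)=r$. Finally, the reproducing property gives $\|f_0\|_2^2=f_0(0)-\sum L(t_j)f_0(t_j)$. □

## 4. MINIMAX PROPERTY OF THE CARDINAL DESIGN

### 4.1. A Remote Point

By [6], equidistant points on a circle maximize the minimum of any convex decreasing potential. We need one point which serves all such potentials at once, and on each side separately.

**Lemma 4.1.** *Let an admissible design be periodic, or have both upper densities less than $1/h$. Then there is a point $x\notin\mathcal X$ with the following property. If $d_0\le d_1\le\dots$ are the distances from $x$ to the nodes on either one of its sides, then*

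$$\sum_jg(d_j)\le\sum_{j\ge0}g(t_j)\tag{4.1}$$

*for every $g\in C^2(0,\infty)$ with $g''>0$ and $g(\infty)=0$. If the right-hand side is finite, equality requires $d_j=t_j$ for all $j\ge0$.*

*Proof.* Let $U''=\sum\delta_{x_j}-1/h$. If both densities are less than $1/h$, then $U(t)\to-\infty$ as $|t|\to\infty$. If the design is periodic with density $1/h$, then $U$ can be chosen periodic. In either case $U$ attains its maximum at some point $x$.

Since $U'$ jumps upwards at the nodes, $x\notin\mathcal X$ and $U'(x)=0$. The inequality $U(x\pm t)\le U(x)$ then becomes

$$\sum_j(t-d_j)_+\le\frac{t^2}{2h},\qquad t\ge0.$$

If there are at least $m$ nodes on the chosen side, setting $t=mh$ gives

$$d_0+\dots+d_{m-1}\ge m^2h/2=t_0+\dots+t_{m-1}.$$

Therefore

$$\sum_j(t-d_j)_+=\max_m\Big(mt-\sum_{j<m}d_j\Big)\le\sum_{j\ge0}(t-t_j)_+ .$$

Both claims follow by integration, since $g(d)=\int_0^\infty(t-d)_+\,g''(t)\,dt$. □

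### 4.2. Transplantation

The next proposition gives conditions under which the bound (2.8), computed at a midpoint of the cardinal design, holds for every design.

**Proposition 4.1.** *Let $f_0$ be real on $\mathbb R$ and analytic in $\Sigma'$. Assume that it is bounded there if $p=\infty$, and exponentially decaying there if $p=2$. Suppose that for the kernel $L$ of some profile and some $\lambda$,*

$$0<\lambda\le f_0(0),\qquad f_0(t_j)=\lambda L(t_j)\ \ (j\in\mathbb Z),\qquad\lambda|L|\le|f_0|\ \text{ on }\partial\Sigma.\tag{4.2}$$

*Then for every admissible design,*

$$\inf_{\hat f}\mathcal R_p(\mathcal X,\hat f)\ge\frac{s\,f_0^2(0)}{s\|f_0\|_p^2+\sum_jf_0^2(t_j)} .\tag{4.3}$$

*The inequality is strict if $\mathcal X$ is periodic and is not a translate of $h\mathbb Z$.*

*Proof.* Assume first that Lemma 4.1 applies, and move its point $x$ to the origin.

1°. **Comparing two products.** Consider the entire function

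$$P(z)=\prod_{x_j>0}\big(1-e^{4(z-x_j)}\big)\prod_{x_j<0}\big(1-e^{4(x_j-z)}\big).$$

Let $P_0$ be the same product for the nodes $t_j$, and let $\vartheta=P/P_0$.

At a point of $\partial\Sigma$ with real part $t$, a node at distance $d$ from the origin contributes the positive factor $1+e^{4(\pm t-d)}$. The sign depends only on the side of the node. Apply (4.1) on each side, first with $g(d)=\log(1+e^{4(\pm t-d)})$, and then with $g(d)=-\log(1-e^{-4d})$. This yields

$$0<\vartheta\le1\ \text{ on }\partial\Sigma,\qquad\vartheta(0)\ge1.\tag{4.4}$$

2°. **The transplanted function.** Put

$$f=\lambda L+(f_0-\lambda L)\,\vartheta .\tag{4.5}$$

The only zeros of $P_0$ in $\Sigma'$ are the simple zeros $t_j$, and $f_0-\lambda L$ vanishes at them. Hence $f$ is analytic in $\Sigma'$, and $f(x_j)=\lambda L(x_j)$ for all $j$.

On $\partial\Sigma$, (4.5) is a convex combination of $\lambda L$ and $f_0$. Since $L(0)=1$, relations (4.2) and (4.4) give

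$$|f|\le|f_0|\ \text{ on }\partial\Sigma,\qquad f(0)\ge f_0(0).$$

By (3.3), and by (4.1) with $g=q^2$,

$$\sum_jf^2(x_j)\le\frac{\lambda^2}{b^2}\sum_jq^2(x_j)\le\frac{\lambda^2}{b^2}\sum_jq^2(t_j)=\sum_jf_0^2(t_j).\tag{4.6}$$

The second inequality is strict unless $\mathcal X=\{t_j\}$.

3°. **Growth.** With $t=\mathrm{Re}\,z$, one has $|P(z)|\le P(t+i\pi/4)\le P_0(t+i\pi/4)$. Thus

$$|\vartheta(z)|\le\prod_j\frac{\cosh2(t-t_j)}{|\sinh2(z-t_j)|}.$$

The right-hand side is $h$-periodic, so it is bounded in $\Sigma'$ outside small disks around the points $t_j$. Inside these disks the maximum principle applies to $f$. Hence $f$ is bounded, respectively exponentially decaying, in $\Sigma'$, with constants independent of the design.

In particular, $f\in H^p$ and $\|f\|_p\le\|f_0\|_p$. Lemma 2.1 now gives (4.3), and the claim on strict inequality.

4°. **General designs.** If $\mathcal X$ is admissible and $\gamma>1$, then Lemma 4.1 applies to $\gamma\mathcal X$. Let $x$ be the resulting point, and let $f$ be the function (4.5) for the design $\gamma\mathcal X-x$. By 3° and the Cauchy estimates,

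$$\|f(\gamma\,\cdot-x)\|_p\le\|f_0\|_p+O(\gamma-1),\qquad\gamma\to1 .$$

Apply Lemma 2.1 to $f(\gamma\,\cdot-x)$ at the point $x/\gamma$, and let $\gamma\to1$. □

### 4.3. The Class $H^2$

**Theorem 4.1.** *Let $\beta,Q,\sigma>0$, and let $\sigma_*$ and $R(\sigma)$ be given by (2.4)–(2.5).*

**(a)** *If $\sigma\le\sigma_*$, then, over all admissible designs and all estimators,*

$$\min_{\mathcal X}\ \min_{\hat f}\ \mathcal R_2(\mathcal X,\hat f)=R(\sigma).$$

*The minimum is attained by the cardinal design, with either the smoother or the interpolant (3.2). No periodic design other than a translate of $\mathbb Z$ attains it.*

**(b)** *For every $\sigma$, over all admissible designs and all interpolants,*

$$\min_{\mathcal X}\ \min_I\ \mathcal R_2(\mathcal X,I)=\max\big(\sigma^2,R(\sigma)\big),$$

*and the minimum is attained by the cardinal design. An admissible design with an R-optimal interpolant exists if and only if $\sigma\ge\sigma_*$.*

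**(c)** *For every $\sigma$, the cardinal smoother has risk $R(\sigma)$, and no admissible design and estimator have risk below $R(\sigma)/(1+\sigma_*^2/\sigma^2)$.*

*Proof.* **(a)** Take $f_0$ from Proposition 3.2, and $\lambda=s$. The function $f_0$ decays exponentially in $\Sigma'$, because $L(t_j)=O(e^{-|t_j|})$. Since $s\le a$, one has $f_0(0)=r\ge s$, and $s|L|\le a|L|=|f_0|$ on $\partial\Sigma$. Thus (4.2) holds. By (3.4), the right-hand side of (4.3) equals $r$. Proposition 3.1 gives the matching upper bound.

**(b)** By Proposition 3.1(b), $I_s$ has risk $\max(s,r)$. Note that $r>s$ exactly when $s<a$. In that case the lower bound follows from (a). Otherwise it is the trivial bound $s$.

**(c)** The first claim is Proposition 3.1(a). For the second, define a Schwartz function $f$ by $\mathcal Ff=sh\varphi/(sh+\varphi)$. By (2.6),

$$\|f\|_2^2+\frac1{sh}\int f^2=f(0).$$

Averaging over $x\in[-N,N]$ and letting $N\to\infty$ shows that $\inf_x\sum_jf^2(x_j-x)\le h^{-1}\int f^2$. By Lemma 2.1, applied to the translates of $f$, every risk is at least $f(0)$.

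The function $u/(s+u)$ is subadditive, so (6.4) gives

$$f(0)\ge\frac s{2\pi}\int_0^{2\pi}\frac{E}{s+E}\,d\theta=s-s^2A_0\ge saA_0 .$$

Hence $r=(s-s^2A_0)+a^2A_0\le(1+a/s)f(0)$. □

**Remark 4.1.** Above the threshold, $\sigma$ need not be known. Let $b_*^2(x)$ be the maximal squared bias of $I_a$, and let $s\,v_*(x)$ be its variance. Proposition 3.1(b) says that $b_*^2+av_*\equiv a$. Hence $v_*\le1$, and $b_*^2+sv_*\le s$ for $s\ge a$. So the single interpolant $I_a$ is R-optimal for all $\sigma\ge\sigma_*$.

**Remark 4.2.** Part (a) contains a bound for finite samples. Let $s\le a$, and let $n$ observations be taken anywhere in $[0,nh]$. Extend this design periodically, and choose the point of Lemma 4.1 in $[0,nh]$. The proof then shows that the maximal MSE of any estimator is at least $r$ at some point of $[0,nh]$.

### 4.4. The Class $H^\infty$

For bounded functions, the extremal element will be obtained from a fixed point argument.

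**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For all $\beta,Q>0$ and $0<\sigma^2\le c\sigma_*^2$, the minimum of $\mathcal R_\infty$ over all admissible designs and all estimators is attained by the cardinal design, with a linear interpolant. No periodic design other than a translate of $\mathbb Z$ attains it.*

*Proof.* Let $s\le ca$, where $c<1/4$ will be chosen in step 4°.

1°. **A family of kernels.** For $\xi=\{\xi_j\}\in\Xi=\prod_{j\ge0}[t_j,t_{j+1}]$, define

$$f_0(z)=\prod_{j\ge0}\tanh(\xi_j-z)\tanh(\xi_j+z),\qquad q(z)=\frac{2\,\Omega(z)}{\sinh2z},$$

$$\Omega(z)=\prod_{j\ge0}\left(\frac{\cosh(\xi_j-z)\cosh(\xi_j+z)\cosh^2t_j}{\cosh(t_j-z)\cosh(t_j+z)\cosh^2\xi_j}\right)^2 .$$

The Blaschke product $f_0$ is unimodular on $\partial\Sigma$ and bounded in $\Sigma'$. Further, $\Omega(0)=1$ and

$$\frac{\Omega'(z)}{\Omega(z)}=-2\sum_{j\ge0}\int_{t_j}^{\xi_j}\big[\operatorname{sech}^2(z-u)-\operatorname{sech}^2(z+u)\big]\,du .$$

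Hence $\Omega$ is non-increasing on $(0,\infty)$, and $(\log\Omega)''\ge-4$ there. Moreover, $\Omega'/\Omega$ is bounded in $\Sigma'$ by an absolute constant. Since $0<\Omega\le1$ on $\mathbb R$, so is $\Omega$. It follows that $(\log q)'<-2$ and $(\log q)''>-4$ on $(0,\infty)$, so $q$ is a profile. Let $L$ be its kernel.

By the residue theorem, for $f\in H^\infty$,

$$f(x)-\sum_jL(x-jh)f(jh)=\frac{S(x)}{2\pi i}\int_{\partial\Sigma}\frac{q(z-x)}{S(z)}f(z)\,dz.\tag{4.7}$$

The bias of this interpolant is thus at most $\rho\,|S(x)|\,\|f\|_\infty$, where $\rho=\frac1{2\pi}\int_{\partial\Sigma}|q/C|\,|dz|$. At a midpoint, moved to the origin, (4.7) reads

$$f(0)-\sum_jL(t_j)f(t_j)=\frac1{2\pi i}\int_{\partial\Sigma}\frac qC\,f\,dz.\tag{4.8}$$

Taking $f=\sqrt k\,C$ shows that $\rho^2\ge k$.

Let $u_j=\sinh^22t_j$ and $\eta_j=\sinh^22\xi_j$. By (6.3),

$$\frac{q(z)}{C(z)}f_0(z)=\frac{2f_0(0)\,\Theta(\sinh^22z)}{\sinh2z},\qquad\Theta(u)=\prod_{j\ge0}\frac{1-u/\eta_j}{1-u/u_j}.\tag{4.9}$$

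At $z=t\pm i\pi/4$ one has $\sinh2z=\pm i\cosh2t$. So for $f=f_0$, the differential integrated in (4.8), including the factor $1/(2\pi i)$, is positive. The value of (4.8) is then $\rho$.

2°. **Choice of $\xi$.** Put

$$\lambda=\min\Big(f_0(0),\frac s\rho\Big),\qquad\nu_j=\frac{2\lambda}{f_0(0)}\,L^2(t_j)\cosh2t_j>0,\qquad\widetilde\Theta(u)=1+\sum_{j\ge0}\frac{\nu_ju}{u_j-u}.$$

By (6.3) and $0<\Omega\le1$,

$$\sum_{j\ge0}\nu_j\le\frac1{b^2}\sum_{j\in\mathbb Z}\frac{4\cosh2t_j}{\sinh^22t_j}=-\frac{C''(0)}{b^2}=1-k^2<1 .$$

Therefore $\widetilde\Theta$ is positive on $(-\infty,u_0)$. It has no non-real zeros, because $\mathrm{Im}\,\widetilde\Theta(u)$ has the sign of $\mathrm{Im}\,u$. On each interval $(u_j,u_{j+1})$ it increases from $-\infty$ to $\infty$, and so has one simple zero $\sinh^22\tilde\xi_j$.

By dominated convergence, the map $\xi\mapsto\tilde\xi$ is continuous on $\Xi$ in the product topology. The Schauder–Tychonoff theorem gives a fixed point, which is used from now on.

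The entire function $\widetilde\Theta(u)\prod(1-u/u_j)$ has order zero, and its zeros are the $\eta_j$. By Hadamard's theorem, $\widetilde\Theta=\Theta$. Comparing the residues at $t_j$ in (4.9) gives $\nu_j=2L(t_j)f_0(t_j)\cosh2t_j/f_0(0)$. Hence

$$f_0(t_j)=\lambda L(t_j),\qquad j\in\mathbb Z .$$

3°. **The lower bound.** For $y>0$,

$$\Theta(-y)=1-\sum\nu_j+\sum\frac{\nu_ju_j}{u_j+y}.$$

Thus $\Theta(-y)$ decreases and $y\Theta(-y)$ increases. By (4.9), $|q/C|$ attains its maximum $m$ over $\partial\Sigma$ at $t=0$, and $|q/C|\ge m\operatorname{sech}^32t$. Integration gives $\rho\ge m/4$. So, by (3.3),

$$\|\lambda L\|_\infty\le4\lambda\rho/a\le4s/a<1 .$$

This proves (4.2).

If $\lambda$ were equal to $f_0(0)$, the functional (4.8) would take the same value $\rho$ at $\lambda L$ as at $f_0$. This is impossible, because $\|\lambda L\|_\infty<1$. Hence $\lambda=s/\rho$.

Put $r_\infty=\rho^2+s\sum L^2(t_j)$. Then $f_0(0)=\rho+\lambda\sum L^2(t_j)=r_\infty/\rho$, and the right-hand side of (4.3) equals $r_\infty$.

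4°. **The upper bound.** It remains to show that the cardinal interpolant with kernel $L$ has risk at most $r_\infty$. Let $d=\sinh^{-2}-q^2$. Denote by $W$, $V$, and $D$ the sums of the translates by $h\mathbb Z$ of $\sinh^{-2}$, $\operatorname{sech}^2$, and $d$, respectively. By (4.7) and (6.5), the MSE at $x$ is at most

$$s+S^2(x)Y(x),\qquad Y(x)=\rho^2-\frac s{b^2}\big(V(0)+D(x)\big).$$

At $x=h/2$ this expression equals $r_\infty$. So it suffices to prove that $Y(h/2)S^{-2}-Y\ge0$ on $(0,h)$. This function is symmetric about $h/2$ and vanishes there. By (6.5), it is convex, and hence non-negative, provided that

$$s|D''|\le Y(h/2)\,W''.\tag{4.10}$$

The function $d(z)\cosh^2z=(\cosh^2z-\Omega^2(z))/\sinh^2z$ is analytic in $\Sigma'$ and bounded there by an absolute constant. By the Cauchy estimates, $|D|,|D''|\le c_1V$, with an absolute constant $c_1$.

The sum of the translates of $\operatorname{sech}$ has positive Fourier coefficients, so

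$$V(x)\le\sum_j\operatorname{sech}(x-jh)\le\sum_j\operatorname{sech}jh=b\le1+\pi/h .$$

This implies $bV\le18W$. Indeed, for $h\ge1$ use $V\le W$, and for $h\le1$ use $W\ge h^{-2}$.

Take $c=1/(9(1+c_1))$. Since $s\le ckb$,

$$Y(h/2)\ge k-\frac{s(1+c_1)}b\ge\frac k2,\qquad s|D''|\le18\,c\,c_1kW\le2kW .$$

Finally, $W''\ge4W$, and (4.10) follows. □

**Remark 4.3.** For the kernel of [10], where $\Omega\equiv1$, R-optimality holds when $\sigma^2\ge\sigma_0^2=Q^2k/(1-\sum L^2(t_j))$. This kernel has $\|L\|_\infty=2/(b\sqrt k)$. Proposition 4.1, with $f_0=L$ and $\lambda=1$, shows that no admissible design has an R-optimal interpolant for the $H^\infty$ ball if $\sigma^2<\sigma_*^4/(4\sigma_0^2)$.

## 5. UNIVERSAL OPTIMALITY

We turn to Problem 2. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of the matrix $M$ in (2.7), and let $\mu_1^\circ\ge\dots\ge\mu_n^\circ$ be those of $M^\circ$. Both matrices have trace $n\kappa(0)$.

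The circulant $M^\circ$ has the eigenvalues $E(2\pi j/n)$, $0\le j<n$. Since $E$ is even, $2\pi$-periodic, and decreasing on $[0,\pi]$,

$$\mu^\circ_\ell\in[a,b]\ \text{ for all }\ell,\qquad\mu^\circ_\ell=\mu^\circ_{\ell+1}\ \text{ for even }\ell<n.\tag{5.1}$$

### 5.1. A Blaschke Product of the Eigenvalues

Assume for now that the nodes are distinct modulo $T$ and the weights are positive. Then $M$ is positive definite. Put

$$B(z)=\frac{\det(z-M)}{\det(z+M)}=\prod_{m=1}^n\frac{z-\mu_m}{z+\mu_m},$$

and define $B^\circ$ in the same way from $M^\circ$. This quotient also appears in the theory of Hankel operators [15]. The first step of the next proof follows [16].

**Lemma 5.1.** *There is a number $\delta\in(0,1)$, depending only on $T$, such that:*

**(a)** *$|B^\circ|\le\delta$ on $[a,b]$;*

**(b)** *for every odd $\ell<n$, one has $\mu_{\ell+1}<\mu_\ell$, and $B\le-\delta$ at some point of $(\mu_{\ell+1},\mu_\ell)$.*

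*Proof.* Let $\mathbf u_m=\{\sqrt{w_j}\,e^{2\pi imx_j/T}\}_{j=1}^n$, and consider the meromorphic matrix function

$$M(\omega)=\frac1T\sum_{m\in\mathbb Z}\varphi\Big(\omega-\frac{2\pi m}T\Big)\mathbf u_m\mathbf u_m^* .$$

By the Poisson formula, $M(0)=M$. For real $\omega$, the matrix $M(\omega)$ is positive definite. Further, $M(\omega+2\pi/T)$ is similar to $M(\omega)$, and $M(\omega+2i)=-M(\omega)$. Modulo $2\pi/T$ and $2i$, the only pole is $\omega=i$. It is simple, and its residue has rank one.

Let $p_m(\omega)$ be the sum of the principal minors of $M(\omega)$ of order $m$. It has period $2\pi/T$ and satisfies $p_m(\omega+2i)=(-1)^mp_m(\omega)$. Because the residue has rank one, its pole at $i$ is at most simple.

For even $m$, the function $p_m$ is elliptic with at most one simple pole per cell, so it is constant. For odd $m$, subtracting a multiple of $p_1$ removes the poles. The remainder is constant and antiperiodic, so it is zero. Therefore, with $\varepsilon=p_1(\omega)/p_1(0)$,

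$$\det\big(z-M(\omega)\big)=\frac{1+\varepsilon}2\det(z-M)+\frac{1-\varepsilon}2\det(z+M).$$

The trace $p_1(\omega)=n\sum_me^{imT\omega}\operatorname{sech}mT$ does not depend on the design. On $\mathbb R$ it is positive, non-constant, and maximal at $0$. Hence $\tau(\omega)=(1-\varepsilon)/(1+\varepsilon)$ ranges over an interval $[0,\delta]$, with $0<\delta<1$. For real $\omega$, the eigenvalues of $M(\omega)$ are exactly the solutions of

$$B(z)=-\tau(\omega).\tag{5.2}$$

**(a)** By (6.4), $E(h\omega)$ is an eigenvalue of $M^\circ(\omega)$, with a constant eigenvector. So every point of $[a,b]$ solves (5.2), written for $B^\circ$, for some real $\omega$.

**(b)** For every $\tau\in[0,\delta]$, all solutions of $B=-\tau$ are real. Hence $B$ has no zero of multiplicity greater than two. Nor has it a local minimum on $(0,\infty)$ with a value in $(-\delta,0]$. In either case, a slightly lower value would be taken at non-real points.

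Let $\ell$ be odd. If $\mu_\ell=\mu_{\ell+1}$, this point is a double zero with an even number of zeros to its right. It is then a local minimum with value $0$, which is excluded. Thus $\mu_{\ell+1}<\mu_\ell$. Between these two zeros $B$ is negative, so its minimum there is at most $-\delta$. □

### 5.2. Majorization

**Theorem 5.1.** *For every $n\ge1$, every $h>0$, and every weighted $n$-point design,*

$$\mu_1+\dots+\mu_\ell\ \ge\ \mu_1^\circ+\dots+\mu_\ell^\circ,\qquad1\le\ell\le n,\tag{5.3}$$

*with equality for $\ell=n$. Consequently, the equidistant design is universally optimal. The two spectra coincide only if the nodes are equidistant and the weights are equal.*

The comparison of potentials in step 2° below is in the spirit of the moment inequalities for equilibrium measures in [2].

*Proof.* By continuity, it suffices to prove (5.3) for distinct nodes and positive weights. Put $\Lambda_\ell=\sum_{m>\ell}\mu_m$, and define $\Lambda^\circ_\ell$ similarly. Suppose that

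$$\Delta=\max_{0\le\ell\le n}(\Lambda_\ell-\Lambda_\ell^\circ)>0 .$$

1°. **Location of the maximum.** Let $\ell$ be a maximizer. Then $0<\ell<n$. Comparison with $\ell\pm1$ gives

$$\mu^\circ_{\ell+1}\le\mu_{\ell+1}\le\mu_\ell\le\mu^\circ_\ell .\tag{5.4}$$

If $\ell$ is even, these four numbers coincide by (5.1), and $\ell-1$ is also a maximizer. So one may assume that $\ell$ is odd.

2°. **Comparison of potentials.** For $y\ge0$, let

$$F(y)=\Delta-\sum_m\min(y,\mu_m)+\sum_m\min(y,\mu_m^\circ).$$

Since $\sum_m\min(y,\mu_m)=\min_{0\le j\le n}(jy+\Lambda_j)$, one has $F\ge0$. By (5.4), $F=0$ on $[\mu_{\ell+1},\mu_\ell]$. Also, $F=\Delta$ near $0$ and near $\infty$, and $F''=\sum\delta_{\mu_m}-\sum\delta_{\mu_m^\circ}$.

Fix $t\in(\mu_{\ell+1},\mu_\ell)$, and let $g(y)=\log|(t+y)/(t-y)|$. The function $F$ vanishes near the singularity of $g$, so one can integrate by parts twice:

$$\log\left|\frac{B^\circ(t)}{B(t)}\right|=\int_0^\infty g\,F''=\frac{2\Delta}t+\int_0^\infty\left(\frac1{(t-y)^2}-\frac1{(t+y)^2}\right)F(y)\,dy>0 .$$

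By (5.1) and (5.4), $t\in[a,b]$. Lemma 5.1(a) then gives $|B|<\delta$ on the whole interval $(\mu_{\ell+1},\mu_\ell)$. This contradicts Lemma 5.1(b), and proves (5.3).

By (5.3), the vector $\mu^\circ$ is a convex combination of permutations of $\mu$; see [12], Ch. 2. Hence $\Psi(M^\circ)\ge\Psi(M)$ for every concave orthogonally invariant $\Psi$.

3°. **Uniqueness.** Equal spectra imply $\det M=\det M^\circ>0$. A special case of the Frobenius determinant formula states that

$$\det M=c_n\prod_iw_i\,\prod_{i<j}\prod_{m\in\mathbb Z}\tanh^2(x_i-x_j+mT),$$

where $c_n$ does not depend on the design. To verify it, view $\det[\kappa(x_i-x_j)]$ as a function of one node. It has periods $T$ and $i\pi$, zeros of order at least two at the other nodes $x_j$, and poles of order at most two at $x_j+i\pi/2$. Its ratio to the product of hyperbolic tangents is therefore constant.

Order the nodes cyclically. The function $\chi(x)=\sum_m\log|\tanh(x+mT)|$ is strictly concave on $(0,T)$. By Jensen's inequality, $\sum_i\chi(x_{i+j}-x_i)\le n\chi(jh)$ for $0<j<n$. For $j=1$, equality requires equal gaps. Finally, $\prod w_i\le1$, with equality only for equal weights. □

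### 5.3. Maximal Information Gain

If $f$ is a centered Gaussian process with covariance $\kappa$, and the errors are Gaussian, then the Shannon information in the data is $\frac12\log\det(I+M/s)$. The *effective dimension* of the experiment is $\operatorname{tr}M(s+M)^{-1}$; cf. [7]. Both are sums of strictly concave functions of the eigenvalues. Theorem 5.1 thus gives

**Corollary 5.1.** *For all $n\ge1$ and $h,s>0$, over all weighted $n$-point designs,*

$$\max\ \log\det\Big(I+\frac Ms\Big)=\sum_{j=0}^{n-1}\log\Big(1+\frac{E(2\pi j/n)}s\Big),$$

$$\max\ \operatorname{tr}M(s+M)^{-1}=\sum_{j=0}^{n-1}\frac{E(2\pi j/n)}{s+E(2\pi j/n)} .$$

*Each maximum is attained only by equidistant nodes with equal weights.*

The cardinal design on the real line inherits this optimality, per node.

**Corollary 5.2.** *Let $\Phi$ be concave and Lipschitz on $[0,\infty)$, and let $G_n=[\operatorname{sech}(x_i-x_j)]_{i,j=1}^n$. For fixed $h$,*

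$$\lim_{n\to\infty}\ \max_{x_1,\dots,x_n\in[0,nh]}\ \frac1n\operatorname{tr}\Phi(G_n)=\frac1{2\pi}\int_0^{2\pi}\Phi\big(E(\theta)\big)\,d\theta,$$

*and the nodes $x_j=jh$ give the same limit.*

*Proof.* Apply Theorem 5.1 with unit weights and the period $T=nh+\sqrt n$. The entries of $M-G_n$ are $O(e^{-\sqrt n})$, uniformly in the nodes. By (6.4), $E$ is jointly continuous in $h$ and $\theta$. This gives the upper bound. For $x_j=jh$, the limit follows from Szegő's theorem on Toeplitz matrices. □

## 6. APPENDIX

The facts below are classical; see [1], or the summaries in [10], [13]. For a modulus $0<k<1$, put $k'=\sqrt{1-k^2}$ and

$$\mathbf K=\mathbf K(k)=\int_0^1\frac{dx}{\sqrt{(1-x^2)(1-k^2x^2)}},\qquad\mathbf K'=\mathbf K(k').$$

In this paper $\mathbf K'/\mathbf K=\pi/h=4\beta$. As $\beta\to\infty$, one has $k\sim4e^{-2\pi\beta}$ and $\mathbf K\to\pi/2$.

The function $S(z)=\mathrm{sn}(bz,k)$ is odd, and $C(z)=S(z+h/2)$ is even. On $\mathbb R$ one has $|S|\le1$, and $S$ increases from $0$ to $1$ on $[0,h/2]$. Modulo $i\pi$, the zeros of $S$ are the points $jh$, and its poles are $jh+i\pi/2$. All of them are simple. Moreover,

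$$S(z+h)=-S(z),\qquad S(z+i\pi)=S(z),\qquad S(t_j)=(-1)^j,\qquad S'(jh)=(-1)^jb,\tag{6.1}$$

$$S(z+i\pi/2)=\frac1{kS(z)},\qquad|S|=|C|=k^{-1/2}\ \text{ on }\partial\Sigma.\tag{6.2}$$

The function $\sqrt k\,C$ is the Blaschke product of the strip with zeros $t_j$:

$$\sqrt k\,C(z)=\prod_{j\ge0}\tanh(t_j-z)\tanh(t_j+z),\qquad C(0)=1,\qquad C''(0)=-b^2(1-k^2).\tag{6.3}$$

The Fourier series of $\mathrm{dn}$ and the Poisson formula give

$$E(\theta)=\sum_{j\in\mathbb Z}e^{ij\theta}\operatorname{sech}jh=\frac1h\sum_{m\in\mathbb Z}\varphi\Big(\frac{\theta+2\pi m}h\Big).\tag{6.4}$$

On $[0,\pi]$ this function decreases from $b$ to $a$. Finally,

$$\frac{b^2}{S^2(z)}=\sum_{j\in\mathbb Z}\frac1{\sinh^2(z-jh)}+\sum_{j\in\mathbb Z}\operatorname{sech}^2jh,\tag{6.5}$$

since both sides are elliptic, have the same principal parts, and vanish at $z=i\pi/2$.
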